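# MOOR: A Cube-Root Law for Out-of-Distribution Testing without Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary data can suggest better rejection regions than an existing conformal outlier detector, the *anchor*, but following the suggestion may lower power. We determine the cost of excluding this under all laws with exchangeable inliers, while controlling the false discovery rate (FDR) at the anchor's own level. A test never has lower average power than the anchor if and only if it keeps every anchor discovery on every data set. We construct such a test, MOOR, for any library of $M$ regions learned symmetrically from the pooled data. Suppose there are $m$ test points, proportionally many calibration points, and at least one anchor discovery. MOOR then makes at least as many discoveries as any library region, joined with the anchor's, that holds $R$ test points and has estimated false discovery proportion below the nominal level by a relative margin of order $(\log m/R)^{1/3}+(\log M/R)^{1/2}$. For $R=m^\beta$ and $2\le M\le\exp(R^{1/3})$, this order is optimal when $\beta<3/4$, and no margin is needed for large $m$ when $\beta>3/4$. Tolerating a power loss of order $1/m$ removes the containment requirement and restores a square-root rate. On some families of laws it raises the worst-case power from $o(1)$ to $1-o(1)$.

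## 1 Introduction

Out-of-distribution (OOD) testing rarely starts from nothing. A security team or plant operator already runs a detector, and applying the Benjamini–Hochberg (BH) procedure to its conformal p-values controls the FDR (Benjamini & Hochberg, 1995; Bates et al., 2023). Records of earlier attacks or faults may point to anomalies that this detector misses. They may also be obsolete, and then using them causes *negative transfer*.

GLADE (Anonymous, 2027) addresses this risk by treating the existing detector as an anchor and adopting an auxiliary-guided score only when its estimated gain is large enough. Its FDR guarantee needs only exchangeability. Its protection against negative transfer also needs the gain estimates to be accurate. That condition can fail with unlimited data: in Example B.2 of that paper, selection lowers the power from $1$ to $46/91$. We ask whether protection can be made unconditional, and how much of the benefit of transfer then survives.

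The difficulty is that the anchor already spends almost the whole error budget when outliers are rare. Running it at a lower level is itself negative transfer. Switching to another detector when the data look favorable is not enough either, because the switch can be correlated with the anchor's own errors.

**Contributions.** We introduce MOOR (Margin-Optimal Oracle Refinement). All results concern the class of laws with conditionally exchangeable inliers.

1. **Exact protection.** Having no negative transfer in average power is equivalent to retaining every anchor discovery (Theorem 1). MOOR does so and controls the FDR in finite samples. It satisfies an oracle inequality over enlargements of the anchor, with no assumption on the accuracy of any learner, once the anchor makes a discovery or is conservative under the global null (Theorem 2).
2. **The price of protection.** For proportional sample sizes, libraries of moderate size and regions with $R=m^\beta$ test points, the smallest margin that any protected test can use has order $(\log m/R)^{1/3}$ if $\beta<3/4$. It is eventually zero if $\beta>3/4$ (Theorem 3).
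3. **A discontinuity at zero tolerance.** A randomized variant loses at most $\alpha/m$ in average power. Under the same condition on the anchor, it competes with every library region at a square-root rate. In the worst case it can have power tending to one where exactly protected tests have power tending to zero (Theorem 4).

**Related work.** (1) **Conformal outlier testing.** Scores can be learned or selected without losing FDR control (Marandon et al., 2024; Liang et al., 2024; Bai & Jin, 2024), but the result need not dominate a given detector. The guardrails of Bashari et al. (2025) retain a baseline's output and allow a larger worst-case error. Simultaneous bounds on the false discovery proportion (Gazin et al., 2024; Song et al., 2026) permit post hoc choice of a threshold. Our Lemma A.2 is an elementary bound of that kind.

(2) **Uniform improvements of BH.** The closest work constructs supersets of the BH set (Solari & Goeman, 2017; Goeman, 2026; Ramdas, 2026), recently through the e-closure principle of Xu et al. (2025). Ramdas also treats conformal tests and, for ordered tests, spends an unused conditional budget. These improvements of BH draw on the gap between $\alpha m_0/m$ and $\alpha$, where $m_0$ counts the true nulls, and this gap closes as outliers become rare. MOOR needs the gap only to absorb a small failure probability. To our knowledge, that literature has neither an oracle inequality against other regions nor a matching lower bound.

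(3) **Masking and stable selection.** Our validity proof adapts backward stopping (Storey et al., 2004; Lei & Fithian, 2018) and conformal leave-one-out arguments (Mary & Roquain, 2022; Marandon et al., 2024). The randomized variant borrows stability through randomization from differential privacy (McSherry & Talwar, 2007; Zrnic & Jordan, 2023).

## 2 Safe Transfer via Certified Enlargement

### 2.1 Problem Setup

We observe calibration inliers $X_1,\dots,X_n$, test points $X_{n+1},\dots,X_{n+m}$, and side data $\mathcal D$, such as training inliers and labeled auxiliary outliers. The set $\mathcal H_0$ indexes the $m_0$ test inliers. Put $m_1=m-m_0$, $\pi_0=m_0/m$, $\pi_1=m_1/m$ and $N=n+m$. For a discovery set $\widehat{\mathcal R}$, define

$$
\mathrm{FDP}=\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{1\vee|\widehat{\mathcal R}|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{AP}=\mathbb E\,\frac{|\widehat{\mathcal R}\setminus\mathcal H_0|}{1\vee m_1}.
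$$

The *pool* is the unordered set of the $N$ observations. We assume they are distinct, counting any tie-breaking marks as part of an observation.

An *anchor* ranks the pool strictly, using only $\mathcal D$ and the pool. A *prefix* consists of the $k$ highest-ranked points, for some $0\le k\le N$. A *library* $\mathcal C\ni\varnothing$ is a collection of at most $M$ subsets of the pool, also computed from $\mathcal D$ and the pool alone. The candidate regions are

$$
\mathcal B=\{C\cup P:\ C\in\mathcal C,\ P\text{ a prefix}\}.
$$

For example, the upper level sets of GLADE's scores over a grid $\Lambda$ form a library with $M\le|\Lambda|(N+1)$.

For a region $B$, let $t(B)$, $c(B)$ and $V(B)$ count its test points, calibration points and test inliers. *Reporting* $B$ means rejecting its test points. Fix $\alpha\in(0,1)$ and set

$$
b=\frac m{n+1},\qquad a=\frac\alpha b,\qquad \kappa=1+\frac mn,\qquad \widehat V(B)=b\{1+c(B)\}.
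$$

We say that $B$ has *margin* $\delta$ if $\widehat V(B)\le\alpha(1-\delta)\,t(B)$. For any score, a nonempty output of conformal BH at level $\alpha(1-\delta)$ comes from an upper level set with margin $\delta$.

For $r=0,\dots,m$, let $A_r$ be the prefix strictly above the $\lfloor ar\rfloor$-th highest calibration point, with $A_r=\varnothing$ if $ar<1$. Its test points are those whose anchor p-value is at most $\alpha r/m$. The anchor's BH test therefore reports

$$
\widehat A=A_{R_0},\qquad R_0=\max\{r:t(A_r)\ge r\}=t(\widehat A).
$$

Finally, let $\gamma=\alpha-\mathbb P(R_0>0)$, computed when all $N$ points are exchangeable. This slack depends only on $(n,m,\alpha)$.

### 2.2 The MOOR Procedure

Fix $\eta\in(0,\alpha/m]$, with default $\eta=\alpha/m$. Call a data set *open* if $R_0>0$ or $\eta\le\gamma$. On other data sets MOOR reports nothing, and we set $\mathcal F=\{\varnothing\}$. Put $L_0=\log\{8(N+1)/\eta\}$, $L=L_0+\log M$, and

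$$
\varepsilon_0(r)=5\sqrt{\frac{\kappa L_0}{\alpha r}},\qquad \varepsilon(t)=5\sqrt{\frac{\kappa L}{\alpha t}},\qquad g(t)=\frac{(1-\alpha)t}{2m}.
$$

**Step 1. Certification.** For $r\ge1$, call $B\in\mathcal B$ with $t=t(B)\ge1$ *$r$-certified* if

$$
\widehat V(B)\le\alpha t\,\{1-3\varepsilon_0(r)-5\varepsilon(t)+g(t)\}.\tag{1}
$$

No region is $0$-certified.

**Step 2. Early stopping of the anchor.** BH scans $r=m,m-1,\dots$ until $t(A_r)\ge r$. MOOR also stops when a certified region covers everything that BH could still reject:

$$
T=\max\{r:\ t(A_r)\ge r,\text{ or some }B\in\mathcal B\text{ with }B\supseteq A_r\text{ is $r$-certified}\}.
$$

**Step 3. Reporting.** Let $\mathcal F$ consist of the $T$-certified regions that contain $\widehat A$, together with $\widehat A$ itself if $T=R_0$. This family is nonempty by the definition of $T$. Among its members with margin $0$, report one that maximizes $t(B)$. If there is none, report any member.

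**A tolerant variant.** MOOR-T also reports nothing on data sets that are not open. Let $\lambda(r)=7\varepsilon(r)/(1-\alpha)$. For each power of two $r\le m$ with $\lambda(r)<1$, compute

$$
D_r=\max_{B\in\mathcal B}\min\big\{t(B)-2r,\ \alpha(1-\lambda(r))t(B)-\widehat V(B)\big\},
$$

and toss an independent coin with success probability $\varphi_r=[1+\exp\{L-\varepsilon(r)D_r/\kappa\}]^{-1}$. Let $\widehat r$ be the largest successful $r$, or $0$ if there is none, and put $T=R_0\vee\widehat r$. If $T\ge1$, let $\widehat B$ maximize $t(B)$ over regions in $\mathcal B$ with margin $\lambda(T)$. Report $\widehat B$ if it exists and $t(\widehat B)\ge\{1+\lambda(T)\}T$. Otherwise report $\widehat A$.

## 3 Theory: rigidity, validity, and the price of protection

We first identify what protection requires, then show that MOOR provides it, and then determine its cost. Proofs are in the appendices.

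### 3.1 What protection requires

**Assumption 1** (Exchangeable inliers). *Given $\mathcal D$, $\mathcal H_0$ and the outlying test points, the $n+m_0$ calibration and test inliers are exchangeable.*

A possibly randomized procedure is *valid* if $\mathrm{FDR}\le\alpha$ under every law satisfying Assumption 1. It is *safe* if its average power is at least the anchor's under every such law.

**Theorem 1** (Rigidity). *A procedure is safe if and only if, on every data set, it rejects all test points of $\widehat A$ with probability one.*

Safety is a condition on expectations, so one might hope to trade a few anchor discoveries for many new ones. Theorem 1 shows that every such trade loses power under some law. We therefore compare safe procedures with regions that contain $\widehat A$.

### 3.2 Finite-sample validity and gains from transfer

**Theorem 2** (Safe oracle inequality). *For every anchor and library:*

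*(a) Every member of $\mathcal F$ contains $\widehat A$, and $\mathbb E[\max_{B\in\mathcal F}\mathrm{FDP}(B)]\le\alpha$ under Assumption 1. In particular, MOOR is valid and safe.*

*(b) On every open data set, $\mathcal F$ includes each $B\in\mathcal B$ with $B\supseteq\widehat A$, $t=t(B)\ge1$ and margin*

$$
\delta(t)=13\Big(\frac{\kappa L_0}{\alpha t}\Big)^{1/3}+25\Big(\frac{\kappa L}{\alpha t}\Big)^{1/2}-\frac{(1-\alpha)t}{2m}.\tag{2}
$$

*If such a region also has margin $0$, MOOR makes at least $t(B)$ discoveries.*

Candidates are compared on the actual test sample, so no surrogate utility has to be estimated. Part (a) also lets the analyst choose from $\mathcal F$ after inspecting all the data. The restriction to open data sets is often vacuous, and it cannot be removed in general.

**Proposition 1** (When the anchor finds nothing). *We have $\gamma\ge(1-4\alpha)\,b\,(a-\lfloor a\rfloor)$. In particular, every data set is open if $\alpha\le1/5$, $m\ge5$ and $n+1<m/\alpha$. If instead $a$ is an integer, every valid safe procedure reports nothing whenever $R_0=0$.*

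### 3.3 The cube-root law

Define the *price of safety* $\Delta(R)$ as the infimum of the $\delta\in[0,1]$ with the following property. For every anchor and every library of size at most $M$, some valid safe procedure makes at least $t(B)$ discoveries whenever $R_0>0$ and $B\in\mathcal B$ contains $\widehat A$, has $t(B)\ge R$ and has margin $\delta$.

**Theorem 3** (Cube-root law). *Fix $\alpha,\beta\in(0,1)$. Let $m\to\infty$ with $n/m\to\nu\in(0,\infty)$, $R\asymp m^\beta$ and $2\le M\le\exp(R^{1/3})$. Then*

$$
\Delta(R)\asymp\Big(\frac{\log m}{R}\Big)^{1/3}\quad\text{if }\beta<\tfrac34,\qquad\qquad \Delta(R)=0\ \text{ for large }m\quad\text{if }\beta>\tfrac34.
$$

*MOOR attains both upper bounds.*

*For $\beta<3/4$, the lower bound holds in a stronger form. There is $c_0>0$ such that, for large $m$, a fixed anchor and a fixed library $\{\varnothing,C\}$ have the following property. Every valid safe procedure has a data set on which $R_0>0$, the region $B=C\cup\widehat A$ has $t(B)\ge R/2$ and margin $\delta=c_0(\log m/R)^{1/3}$, and*

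$$
\mathbb E\big[(t(B)-|\widehat{\mathcal R}|)_+\mid\text{data}\big]\ge\alpha\delta R/2 .
$$

Without safety, the square-root margin $2\varepsilon(R)$ suffices (Remark A.1). The cube root is thus a cost of protection itself, and it arises with a single candidate region.

The exponent balances two costs. If the anchor is close to making $r$ discoveries, leaving it in place only on some data sets can bias its error by a relative amount $(\log m/r)^{1/2}$. Absorbing its false discoveries into a region with $R$ test points costs $r/R$. The two agree at $r\asymp R^{2/3}(\log m)^{1/3}$. The anchor's unused budget has relative size at least of order $R/m$, which covers the cost once $\beta>3/4$.

### 3.4 Tolerating a vanishing loss

**Theorem 4** (Square-root rate under tolerance). *For every anchor and library:*

*(a) MOOR-T is valid and always makes at least $R_0$ discoveries. Under Assumption 1, it makes fewer true discoveries than the anchor with probability at most $\eta$, so it loses at most $\eta$ in average power.*

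*(b) Fix an open data set and any $B\in\mathcal B$ with $t=t(B)\ge1$ and margin $\delta'(t)=22\varepsilon(t)/(1-\alpha)$. With probability at least $1-\eta$ over its coins, MOOR-T makes at least $\{1-\delta'(t)\}t$ discoveries.*

*Moreover:*

*(c) In the regime of Theorem 3 with $\beta<3/4$, $M=2$ and $\eta=\alpha/m$, there are an anchor, a library and a family of laws satisfying Assumption 1, with $m_1\asymp R$, over which the smallest average power is $1-o(1)$ for MOOR-T and $o(1)$ for every valid safe procedure.*

These guarantees on discovery counts also give guarantees on power.

**Corollary 1** (Asymptotic power). *Let the observations be independent of one another and of $\mathcal D$, with inlier law $P_0$ and outlier law $P_1$. Suppose that $n/m\to\nu\in(0,\infty)$, $\pi_0\to\rho_0\in(0,1)$, $\log M=o(m)$ and $\eta=\alpha/m$. Put $P_\rho=\rho_0P_0+(1-\rho_0)P_1$, and let the fixed set $B^\circ$ satisfy $P_0(B^\circ)<\alpha P_\rho(B^\circ)$. Suppose that, with probability tending to one, the data set is open and the pool points in $B^\circ$ form a member of $\mathcal B$. Then MOOR-T satisfies*

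$$
\liminf\mathrm{AP}\ge\frac{1-\alpha\rho_0}{1-\rho_0}\,P_\rho(B^\circ).
$$

*So does MOOR, if in addition $\mathbb P(\widehat A\subseteq B^\circ)\to1$.*

On the boundary $P_0(B^\circ)=\alpha P_\rho(B^\circ)$, where BH operates in the limit, the right side equals the region's own power $P_1(B^\circ)$. The condition $n/m\to0$, under which GLADE's selector is shown to be consistent, is not needed.

## 4 Discussion

Under exchangeability, negative transfer can be eliminated at the anchor's own FDR level. Doing so forces a test to keep all of the anchor's discoveries, and in the sparse regime of Theorem 3 it costs a cube-root margin. A tolerance of $\alpha/m$ lifts both restrictions. MOOR suits settings in which an existing alarm may never be withdrawn, and MOOR-T suits those in which only power matters.

The results have three limitations. First, the constants are conservative and we report no experiments. At the sample sizes of GLADE's experiments, (1) certifies nothing and MOOR returns the anchor. Second, Theorem 1 and the impossibility results use laws that permute a fixed set of inliers. We do not prove them for procedures required to be valid and safe only under independent sampling. Third, we leave open the boundary $\beta=3/4$ and the sharp constant.

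## A Supporting lemmas

In this appendix we condition on $\mathcal D$, the pool, $\mathcal H_0$ and the outlying test points. The ranking and $\mathcal B$ are then fixed, and the inliers are uniformly permuted.

### A.1 The error budget of a stopped scan

Call $T=\max\{r\le m:E_r\text{ holds}\}$ a *scan index* if $E_0$ always holds and each $E_r$ is determined by $A_r$ and the calibration/test roles of the points outside $A_r$. This information determines $t(B)$ and $c(B)$ for every $B\supseteq A_r$. Hence $R_0$, $R_0\vee r$ for fixed $r$, and the index $T$ of MOOR are scan indices.

**Lemma A.1.** *Let $T$ be a scan index. Let $T_j$ be its value after $X_{n+j}$ is exchanged with the highest-ranked of $X_1,\dots,X_n,X_{n+j}$. Then*

$$
\mathbb E\,\frac{V(A_T)}{T\vee1}=\sum_{j\in\mathcal H_0}\mathbb E\,\frac{\lfloor aT_j\rfloor}{(n+1)(T_j\vee1)}\le\alpha\pi_0 .
$$

*If $T\ge r\ge1$ almost surely, the left side is at least $\alpha\pi_0-b/r$.*

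*Proof.* Fix $j\in\mathcal H_0$ and condition also on the other test points. The rank $\rho$ of $X_{n+j}$ among the remaining $n+1$ points is uniform and determines all roles. Write $x^\rho$ for this configuration, so that $T_j=T(x^1)$. We have $X_{n+j}\in A_r$ exactly when $\rho\le\lfloor ar\rfloor$.

Suppose $\rho\le\lfloor ar\rfloor$ and $r'\ge r$. In both $x^\rho$ and $x^1$, the set $A_{r'}$ is the prefix above the $(\lfloor ar'\rfloor+1)$-th of the $n+1$ points, and the roles outside it agree. So $E_{r'}$ has the same truth value in both.

Apply this with $r=T(x^\rho)$ and with $r=T_j$. It follows that $X_{n+j}\in A_T$ if and only if $\rho\le\lfloor aT_j\rfloor$, and that $T=T_j$ in that case. Averaging over $\rho$ and summing over $j$ gives the identity. The bounds follow from $aT_j-1\le\lfloor aT_j\rfloor\le aT_j$ and $a/(n+1)=\alpha/m$. ∎

### A.2 Simultaneous concentration

**Lemma A.2.** *For a fixed region $B$ and $x\ge1$, with probability at least $1-2e^{-x}$,*

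$$
|V(B)-\pi_0\widehat V(B)|\le3\sqrt{\kappa x\widehat V(B)}+5\kappa x.\tag{3}
$$

*Proof.* Let $B$ contain $h$ inliers, and put $\theta=m_0/n$ and $p=\theta/(1+\theta)$. Then $V$ is hypergeometric with mean $hp$. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore gives $|V-hp|\le\sqrt{2hp(1-p)x}+2x/3$ with the stated probability.

Put $Y=V-\theta c=(1+\theta)(V-hp)$. Since $h\le(1+\theta)c+|Y|$, $1+\theta\le\kappa$ and $\theta c\le\widehat V$,

$$
|Y|\le\sqrt{2h\theta x}+\tfrac23\kappa x\le\sqrt{2\kappa x\widehat V}+\tfrac12|Y|+\tfrac53\kappa x .
$$

Solve for $|Y|$ and use $|\theta c-\pi_0\widehat V|\le\theta\le\kappa x$. ∎

Let $\mathcal G$ be the event that (3) holds with $x=L_0$ for all prefixes and with $x=L$ for all $B\in\mathcal B$. A union bound gives $\mathbb P(\mathcal G^c)\le\eta/2$. On $\mathcal G$,

$$
V(A_r)\ge\alpha r\{\pi_0-\varepsilon_0(r)\}\qquad\text{for }1\le r\le m,\tag{4}
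$$

$$
V(B)\le\pi_0\widehat V(B)+\alpha t\,\varepsilon(t)\qquad\text{if }B\in\mathcal B,\ t=t(B),\ \varepsilon(t)\le1,\ \widehat V(B)\le\tfrac32\alpha t.\tag{5}
$$

For (4), we may assume $y=\varepsilon_0(r)/5\le1/5$. Then $ar\ge1$, $\alpha r-b\le\widehat V(A_r)\le\alpha r$ and $b\le\alpha ry^2$. The total error is thus at most $\alpha r(3y+6y^2)\le5\alpha ry$. For (5), with $y=\varepsilon(t)/5$, the error is at most $\alpha t(3\sqrt{3/2}\,y+5y^2)\le5\alpha ty$.

**Remark A.1.** By (5), on $\mathcal G$ every region with margin $2\varepsilon(t(B))$ has $\mathrm{FDP}\le\alpha\{1-\varepsilon(t(B))\}\le\alpha-\alpha/m$. Reporting the largest such region, or nothing if there is none, is therefore valid.

## B Rigidity and upper bounds

### B.1 Proof of Theorem 1

Containment clearly implies safety. Conversely, fix a data set $x$ on which the anchor rejects $S\ne\varnothing$. Define a law by declaring the test indices in $S$ to be the outliers, holding their values and $\mathcal D$ fixed, and permuting the other $N-|S|$ points uniformly. This law satisfies Assumption 1, leaves the ranking fixed, and gives $x$ positive probability.

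Let $j\in S$. In $x$, no test point outside $S$ outranks $X_{n+j}$. So every inlier that outranks $X_{n+j}$ is a calibration point in $x$, and no permutation can increase the p-value of $j$. All $|S|$ outliers therefore always have p-values at most $\alpha|S|/m$, and the anchor has $\mathrm{AP}=1$. A safe procedure also has $\mathrm{AP}=1$, so it rejects all of $S$ on $x$ with probability one. ∎

### B.2 Proof of Theorem 2

**Certified regions.** We first show that, on $\mathcal G$, every $r$-certified region satisfies

$$
\mathrm{FDP}(B)\le\alpha\{1-\varepsilon_0(r)-1/m\}.\tag{6}
$$

Abbreviate $\varepsilon_0=\varepsilon_0(r)$, $\varepsilon=\varepsilon(t)$, $g=g(t)\le(1-\alpha)/2$ and $\xi=3\varepsilon_0+5\varepsilon$. Since $\widehat V>0$, (1) forces $\xi<1+g<3/2$, so (5) applies. Also $\widehat V\le\alpha t(1+g)\le(1+\alpha)t/2$. Hence

$$
m_1\ge t-V(B)\ge t\{(1-\alpha)/2-\varepsilon\},
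$$

which gives $\pi_0\le1-g+\varepsilon$. By (1) and (5),

$$
\frac{V(B)}{\alpha t}\le(1-g+\varepsilon)(1+g-\xi)+\varepsilon\le1-\frac\xi2+\frac52\varepsilon=1-\frac32\varepsilon_0 .
$$

This proves (6), because $\varepsilon_0/2\ge1/m$.

**Part (a).** Containment holds by construction. Suppose first that $m_1\ge1$, and let $W=V(A_T)/(T\vee1)$. On $\mathcal G$, every $B\in\mathcal F$ satisfies

$$
\mathrm{FDP}(B)\le W+\alpha(\pi_1-1/m).\tag{7}
$$

For a $T$-certified region, this follows from (4) and (6). For $\widehat A$ with $T=R_0$, the FDP equals $W$. For the empty report it is trivial. Lemma A.1 now bounds the expected maximum by $\alpha\pi_0+\alpha(\pi_1-1/m)+\eta/2\le\alpha$.

Suppose next that $m_1=0$. If $\eta>\gamma$, a nonempty report requires $R_0>0$, which has probability at most $\alpha$ by Lemma A.1. If $\eta\le\gamma$, then on $\mathcal G$ no region is certified, since (6) would contradict $\mathrm{FDP}=1$. Thus $\mathcal F=\{\widehat A\}$ on $\mathcal G$, and the expected maximum is at most $\alpha-\gamma+\eta/2\le\alpha$.

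**Part (b).** Put $z=\{\kappa L_0/(\alpha t)\}^{1/3}\ge1/t$. Since $\widehat V(B)>0$, we have $\delta(t)<1$ and so $13z<3/2$. Thus $r=\lceil4zt\rceil$ satisfies $r\le t\le m$, $r\le5zt$ and $\varepsilon_0(r)\le5z/2$. The region $B'=B\cup A_r$ belongs to $\mathcal B$, and

$$
\widehat V(B')\le\widehat V(B)+\alpha r\le\alpha t\{1-8z-5\varepsilon(t)+g(t)\}\le\alpha t\{1-3\varepsilon_0(r)-5\varepsilon(t)+g(t)\}.
$$

The last expression in braces is positive and increasing in $t$, and $t(B')\ge t$. So both $B'$ and $B$ are $r$-certified. Since $B'\supseteq A_r$, we get $T\ge r$. Condition (1) weakens as $r$ grows, so $B$ is $T$-certified and lies in $\mathcal F$. The final claim follows from Step 3. ∎

### B.3 Proof of Proposition 1

Under the global null, Lemma A.1 with $T=R_0$ gives $\mathbb P(R_0>0)=b\,\mathbb E[\lfloor aT_1\rfloor/(T_1\vee1)]$. Hence $\gamma\ge b(a-\lfloor a\rfloor)\,\mathbb P(T_1\le1)$.

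Let $S_k$ count the other test points above the $k$-th highest of $X_1,\dots,X_{n+1}$. If $T_1=r\ge2$, then $k=\lfloor ar\rfloor\ge1$ and

$$
S_{k+1}=r-1\ge r/2\ge(k+1)/(4a).
$$

The numbers of other test points in the $n+2$ gaps are exchangeable. So $S_k/k$ is a reverse martingale with mean $(m-1)/(n+2)\le b$. Doob's maximal inequality gives $\mathbb P(T_1\ge2)\le4ab=4\alpha$, which proves the bound on $\gamma$. Under the stated numerical conditions, $a<1$ and $\gamma\ge\alpha/5\ge\eta$.

If $a$ is an integer, then $T_1\ge1$ and $\mathbb P(R_0>0)=\alpha$. Given any data set, consider the global-null law that permutes its pool uniformly. By Theorem 1, a safe procedure already incurs FDR $\alpha$ on $\{R_0>0\}$. Every arrangement has positive probability, so validity forbids a rejection on any arrangement with $R_0=0$. ∎

### B.4 Proof of Theorem 4(a) and (b)

**A discounted budget.** Let $W=V(A_T)/(T\vee1)$ if $\widehat r\le R_0$, and $W=e^{-4\varepsilon(T)}V(A_T)/T$ otherwise. We claim that $\mathbb EW\le\alpha\pi_0$.

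Let $w_r$ be the probability that $\widehat r=r$ given the data. For a scale $r$ at which a coin is tossed, $w_r=\varphi_r\prod_{r'>r}(1-\varphi_{r'})$. Exchanging a calibration point with a test point changes each $D_r$ by at most $\kappa$. The logarithms of the logistic function and of its complement are $1$-Lipschitz. The exchange therefore changes $\log w_r$ by at most $\sum_{i\ge0}\varepsilon(2^ir)\le4\varepsilon(r)$.

Fix $j\in\mathcal H_0$ and condition as in Lemma A.1. Put $R'=R_0(x^1)$ and $\underline w_r=\min_\rho w_r(x^\rho)$. For fixed $r$, the proof of that lemma shows that $X_{n+j}\in A_{R_0\vee r}$ exactly when $\rho\le\lfloor a(R'\vee r)\rfloor$. In that case $R_0\vee r$ and $t(A_{R_0\vee r})$ are the same in $x^\rho$ and $x^1$. Since $r>R_0$ is equivalent to $t(A_{R_0\vee r})<R_0\vee r$, it is then equivalent to $r>R'$.

Any two configurations $x^\rho$ differ by one exchange, so $e^{-4\varepsilon(r)}w_r(x^\rho)\le\underline w_r$. Also $\sum_{r\le R'}w_r(x^\rho)\le1-\sum_{r>R'}\underline w_r$. Averaged over the coins, the contribution of $j$ to $W$ is thus at most

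$$
\sum_{r>R'}\underline w_r\,\frac{\mathbf 1\{\rho\le\lfloor ar\rfloor\}}{r}+\Big(1-\sum_{r>R'}\underline w_r\Big)\frac{\mathbf 1\{\rho\le\lfloor aR'\rfloor\}}{R'\vee1}.
$$

Its mean over $\rho$ is at most $a/(n+1)=\alpha/m$, which proves the claim.

**Part (a).** A reported $\widehat B$ has $t(\widehat B)\ge T\ge R_0$, which gives the bound on the count. Let $\mathcal E$ be the event that no coin with $D_r<0$ succeeds. Given the data, $\mathcal E$ fails with probability at most $me^{-L}\le\eta/8$.

Work on $\mathcal E\cap\mathcal G$ and on an open data set. If $\widehat r>R_0$, then $D_T\ge0$ and $\widehat B$ is reported. So the fallback to $\widehat A$ occurs only when $\widehat r\le R_0$, and then its FDP equals $W$.

If $\widehat B$ is reported, then $\lambda=\lambda(T)<1$, so $\varepsilon=\varepsilon(T)<(1-\alpha)/7$. By (5) and (4),

$$
\mathrm{FDP}(\widehat B)\le\alpha\{\pi_0(1-\lambda)+\varepsilon\}\le\alpha(1-6\varepsilon),\qquad W\ge\alpha(\pi_0-5\varepsilon).
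$$

Hence (7) holds when $m_1\ge1$, and $\widehat B$ is not reported when $m_1=0$. Validity follows as in Section B.2, with total failure probability below $\eta$.

For true discoveries, note that $\widehat A\subseteq A_T$ and $t(A_T)\le T$. By (4), the anchor makes at most $T(1-\alpha\pi_0+\alpha\varepsilon)$ of them. A reported $\widehat B$ makes at least $(1+\lambda)T(1-\alpha\pi_0-\alpha\varepsilon)$. The second quantity is larger, because $\lambda(1-\alpha-\varepsilon)\ge6\varepsilon$.

**Part (b).** The margin condition forces $\delta'(t)<1$, and hence $t>8$. Choose a power of two $r\in(t/8,t/4]$. Then $2\varepsilon(t)\le\varepsilon(r)\le3\varepsilon(t)$ and $\lambda(r)\le\delta'(t)-\varepsilon(t)<1$. The region $B$ shows that $D_r\ge\alpha t\varepsilon(t)$, so $\varepsilon(r)D_r/\kappa\ge50L$.

With probability at least $1-\eta$, coin $r$ therefore succeeds and $\mathcal E$ holds. Then $T\ge r$, $\lambda(T)\le\delta'(t)$ and $t(\widehat B)\ge t$. Either $\widehat B$ is reported, or $T=R_0$ and $t\le t(\widehat B)<\{1+\delta'(t)\}R_0$. In both cases there are at least $\{1-\delta'(t)\}t$ discoveries. ∎

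### B.5 Proof of Corollary 1

By the law of large numbers, $t(B^\circ)/m\to P_\rho(B^\circ)>0$ and $\widehat V(B^\circ)/m\to P_0(B^\circ)$ in probability. So $B^\circ$ has a fixed positive margin with probability tending to one. By Theorem 4(b) or Theorem 2(b), with probability tending to one the reported region has $t\ge\{P_\rho(B^\circ)-o(1)\}m$ and margin $0$. By (5), it makes at least $\{1-\alpha\rho_0-o(1)\}t$ true discoveries. Divide by $m_1$. ∎

## C The cube-root law and the separation

### C.1 Upper bounds in Theorem 3

Take $\eta=\alpha/m$. Then $L_0=O(\log m)$ and $L=O(R^{1/3})$. For all $t\ge R$, (2) gives

$$
\delta(t)\le O\{(\log m/R)^{1/3}\}-(1-\alpha)R/(2m).
$$

The right side is eventually negative if $\beta>3/4$. Theorem 2 gives both upper bounds.

### C.2 The construction

From now on $\beta<3/4$ and $m$ is large. Put $\ell=\log m$ and $z=(\ell/R)^{1/3}$, and note that $R/m+\sqrt{\ell/R}=o(z)$. We will choose a large constant $K\ge1$ and then a small constant $c_0\le1$. Constants in $O(\cdot)$ do not depend on $K$ or $c_0$. Set

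$$
\delta=c_0z,\qquad r=\lceil KzR\rceil,\qquad v=\lfloor\alpha(1-5\delta)r\rfloor,\qquad s=r-v,\qquad h=\lfloor ar\rfloor+v,
$$

$$
s_0=\lceil1/a\rceil,\qquad m_1=\lfloor\{1-\alpha(1-2\delta)\}R\rfloor,\qquad w=\lfloor\alpha(1-2\delta)R\,(n+m_0)/m_0\rfloor .
$$

The pool is $\{1,\dots,N\}$ with a fixed ranking. From the top, it is divided into five consecutive blocks.

| Block | Contents |
|---|---|
| $O_1$ | $s_0$ outliers |
| $H$ | $h$ inliers |
| $O_2$ | $s-s_0$ outliers |
| $J$ | all inliers outside $H$ and $D$ |
| $D$ | $w$ inliers and $m_1-s$ outliers |

The candidate region is $C=O_1\cup O_2\cup D$. Choose the outliers within $D$ uniformly. Choose the calibration set uniformly among the inliers, and list both samples in uniformly random order. This is a mixture of laws satisfying Assumption 1, so a valid procedure has $\mathrm{FDR}\le\alpha$ under it.

Given the data, the outliers in $D$ form a uniform subset of its test points. Hence:

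(P) *Given the data, each test point outside $O_1\cup O_2$ is an inlier with probability at least $f=V(D)/t(D)$.*

Let $\mathcal G'$ be the event that (3) holds with $x=6\ell$ for $D$ and for every interval of the ranking disjoint from $D$. The counts involved, including $V(D)=w-c(D)$, are functions of the data. Thus so are $f$ and $\mathcal G'$, and $\mathbb P(\mathcal G'^c)=O(m^{-4})$.

On $\mathcal G'$ we have $V(C)=V(D)=\alpha(1-2\delta)R+O(\sqrt{R\ell})$. Since $t(C)=m_1+V(C)$, $t(D)=t(C)-s$ and $\pi_0=1-o(z)$,

$$
\begin{gathered}
t(C)=R\{1+o(z)\},\qquad \mathrm{FDP}(C)=\alpha\{1-2\delta+o(z)\},\\
\widehat V(C)/t(C)=\alpha\{1-2\delta+o(z)\},\qquad f=\alpha\{1-2\delta+(1-\alpha)Kz+o(z)\}.
\end{gathered}\tag{8}
$$

At least $(1-\alpha)n$ calibration points lie below $A_m$, while $|D|=o(n)$. So no $A_j$ meets $D$. Since $A_{s_0}\supseteq O_1$, we always have $R_0\ge s_0\ge1$. On $\mathcal G'$, it follows that

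$$
V(\widehat A)\le\alpha R_0+O(\sqrt{\ell R_0}+\ell).\tag{9}
$$

If $R_0\ge s$, then (9) and $s\ge(1-\alpha)zR$ give $\mathrm{FDP}(\widehat A)\le\alpha+O(z)$. By (8), we can fix $K$ so large that

$$
\mathrm{FDP}(\widehat A)\le f-z\qquad\text{on }\mathcal G'\cap\{R_0\ge s\}.\tag{10}
$$

### C.3 Lower bound in Theorem 3

Let $F=\{R_0<r\}$ and $q=\mathbb P(F)$. We show that the anchor overspends outside $F$, so that a safe procedure must underspend on $F$.

**Step 1. The two outcomes of the anchor.** Each nonempty $A_j$ ends just above a calibration point, so it contains all of $O_2$ or none of it.

If $\widehat A\supseteq O_2$, then $R_0\ge r$. Otherwise we would have $c(H)\le c(\widehat A)<\lfloor ar\rfloor$, so $V(H)>v$ and $R_0\ge s+V(H)>r$, a contradiction.

If $\widehat A$ misses $O_2$, then $R_0=s_0+V(\widehat A)$, and on $\mathcal G'$ inequality (9) gives $R_0=O(\ell)$.

Consequently $\widehat A\supseteq O_1\cup O_2$ on $F^c\cap\mathcal G'$, and $1\le R_0=O(\ell)$ on $F\cap\mathcal G'$. In the latter case $\widehat V(C\cup\widehat A)\le\widehat V(C)+\alpha R_0$. By (8), the region $B=C\cup\widehat A$ then has margin $\delta$ and $t(B)\ge t(C)\ge R/2$.

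**Step 2. The anchor overspends outside $F$.** On $F$ we have $V(A_r)\le v$. Indeed, if $A_r\supseteq O_2$, then $s+V(A_r)=t(A_r)<r$. If not, $H$ contains at least $\lfloor ar\rfloor$ calibration points and $V(A_r)\le V(H)\le v$. The lower bound of Lemma A.1, with $T=R_0\vee r$, now yields

$$
\mathbb E[\mathrm{FDP}(\widehat A);F^c]\ge\alpha\pi_0-b/r-\alpha(1-5\delta)q.\tag{11}
$$

**Step 3. The event $F$ is not too rare.** We claim that $\mathcal G'\cap\{V(H)\le v-\delta r\}\subseteq F$. Take $j\ge r$. If $A_j$ misses $O_2$, then $t(A_j)\le s+V(H)<r$. Otherwise put $I=A_j\cap J$. Since $c(H)\ge\lfloor ar\rfloor$, we have $c(I)\le a(j-r)$, and (3) gives

$$
V(I)\le\alpha(j-r)+O\big(\sqrt{\ell(j-r)}+\ell\big)\le j-r+O(\ell).
$$

Thus $t(A_j)=s+V(H)+V(I)\le j-\delta r+O(\ell)<j$, because $\delta r\gg\ell$. This proves the claim.

The count $V(H)$ is hypergeometric, with mean $\mu=hm_0/(n+m_0)=v+O(\delta r)$ and variance at most $h/4$. Here $h\asymp r$ and $\sqrt h=o(\delta r)$. Choose a positive integer $d=O(\delta r)$ with $d\ge\sqrt h$ and $\mu+\sqrt h-d\le v-\delta r$. For $|i-\mu|\le2d$,

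$$
\frac{\mathbb P\{V(H)=i-1\}}{\mathbb P\{V(H)=i\}}=\frac{i\,(n-h+i)}{(m_0-i+1)(h-i+1)}=1+O(d/h).
$$

The last equality holds because $\mu(n-h+\mu)=(m_0-\mu)(h-\mu)$ and each of these four factors is at least a constant multiple of $h$.

By Chebyshev's inequality, the window $|V(H)-\mu|\le\sqrt h$ has probability at least $3/4$. Shifting it down by $d$ multiplies each point mass by at least $\exp\{-O(d^2/h)\}$, and $d^2/h=O(c_0^2K\ell)$. Hence

$$
q\ge\tfrac34\,m^{-O(c_0^2K)}-O(m^{-4}).
$$

On the other hand, $(R/m+1/r)/\delta\le m^{-\beta'+o(1)}$, where $\beta'=\min\{1-4\beta/3,\ \beta/3\}>0$. We can therefore fix $c_0$ so small that

$$
R/m+1/r=o(\delta q).\tag{12}
$$

**Step 4. The budget of a safe procedure.** Consider a valid safe procedure, and condition on the data and on its randomization.

On $F^c\cap\mathcal G'$, its output contains the test points of $\widehat A$ by Theorem 1. By Step 1, (P) and (10), each further rejection is an inlier with probability at least $f\ge\mathrm{FDP}(\widehat A)$. Its conditional expected FDP is thus at least $\mathrm{FDP}(\widehat A)$.

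On $F\cap\mathcal G'$, let $k=|\widehat{\mathcal R}|$ and $Z=(t(C)-k)_+$. If $k>t(C)$, the FDP is at least $1-m_1/k\ge\mathrm{FDP}(C)$. If $k\le t(C)$, then by (P) the conditional expected FDP is at least

$$
\frac{f\,(k-s)_+}{t(C)}\ge\frac{f\,\{t(D)-Z\}}{t(C)}\ge\mathrm{FDP}(C)-\frac Z{t(C)} .
$$

In either case it is at least $\alpha(1-3\delta)-2Z/R$, by (8).

Adding the two contributions and using (11) gives

$$
\alpha\ge\mathrm{FDR}\ge\alpha+2\alpha\delta q-O(R/m+1/r)-\frac2R\,\mathbb E[Z;F\cap\mathcal G'] .
$$

By (12), $\mathbb E[Z;F\cap\mathcal G']\ge\alpha\delta qR/2$. So some data set in $F\cap\mathcal G'$ has $\mathbb E[Z\mid\text{data}]\ge\alpha\delta R/2$. Together with Step 1, this proves the stronger form of the lower bound. Applying it with $2R$ in place of $R$ gives $\Delta(R)\ge c_0\{\log m/(2R)\}^{1/3}$. ∎

### C.4 Proof of Theorem 4(c)

Use the construction of Section C.2, with $H$ moved just below $O_2$. Statements (P) and (8)–(10) are unchanged. All $s$ outliers outside $D$ are now at the top, so $R_0\ge s$ and $\widehat A\supseteq O_1\cup O_2$ always. By Lemma A.1, the anchor's FDR is at least $\alpha\pi_0-b/s$. By (9), $R_0=s+V(\widehat A)=O(s)=o(R)$ on $\mathcal G'$.

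Let a valid safe procedure make $k$ discoveries beyond those of $\widehat A$. By Theorem 1, (P) and (10), its conditional expected FDP on $\mathcal G'$ is at least $\mathrm{FDP}(\widehat A)+zk/(R_0+k)$. Validity then gives

$$
\mathbb E\Big[\frac k{R_0+k};\mathcal G'\Big]=O\Big(\frac{R/m+1/s}{z}\Big)=o(1).
$$

With probability tending to one, therefore, $k\le R_0$ and the procedure makes $o(R)$ discoveries. Its average power is $o(1)$ under the mixture, and hence under at least one component law.

The bound on $\mathbb P(\mathcal G'^c)$ holds under every component law, and every data set in the construction is open. By (8), on $\mathcal G'$ the region $C$ has margin $c_0z$, which exceeds $\delta'(t(C))=O(z^{3/2})$. By Theorem 4(b), with probability $1-o(1)$ MOOR-T reports a region with margin $0$ and at least $\{1-o(1)\}R$ test points. By (5), with probability $1-o(1)$ at least $\{1-\alpha-o(1)\}R=\{1-o(1)\}m_1$ of them are outliers. These bounds are uniform over the component laws. ∎
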